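# Tight Competitive Ratios for Learning-Rate Tuning in Asynchronous Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Without delays, adaptive gradient methods match, up to a constant, the regret bound of the best per-coordinate learning rates chosen in hindsight. We show that a delay of one update destroys this property for the signed regret bounds of McMahan and Streeter. We consider unprojected predictions, bounded gradients, comparators and delays, and additive terms that are $o(T^{1/4})$. Against the bound of the best fixed rates, no algorithm has a finite competitive ratio, even with two coordinates. If negative terms are dropped from that bound, the optimal ratio in dimension $n$ is $\Theta(\sqrt{n/\log n})$. A weaker improvement is possible at constant cost. With atomic updates, the per-coordinate running maxima in the bound of `AdaptiveRevision` can be replaced by the best matrix upper bound on the signed gradient sums. This can shrink the bound by a factor of order $\sqrt n$, and it extends the regret bound of one-sided Shampoo to delayed gradients.

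## 1 Introduction

Adaptive gradient methods [1, 2] are often justified by a comparison with hindsight. Each choice of learning rates has a regret bound, and the adaptive method nearly attains the smallest one. For per-coordinate rates on a box, the competitive ratio is a constant that does not depend on the dimension [1].

McMahan and Streeter [3] brought this approach to asynchronous learning. Their bounds contain *signed* products of gradients that are in flight at the same time, so the tuning statistic can fall as well as rise. Their algorithm, `AdaptiveRevision`, tunes each coordinate to the running maximum of its statistic. In one dimension this matches the best fixed rate. In $n$ dimensions it pays for all $n$ peaks, even if they occur at different times. We determine how much of this cost can be avoided.

**Problem Setting and Notation** Models and gradients are $n\times d$ matrices, with $\langle g,x\rangle=\operatorname{tr}(g^\top x)$. We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms, $\preceq$ for the semidefinite order, and $X_+$ for the positive part of a symmetric matrix. Eigenvalues are listed in decreasing order, and $g_{1:t}=\sum_{s\le t}g_s$.

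As in [3], rounds are numbered in the order of their `Update`s. The `Read` for round $t$ occurs after exactly $r(t)-1$ updates and returns $x_{r(t)}$. We assume $0\le t-r(t)\le m$ and $\|g_t\|\le L$. For convex losses with subgradients $g_t$, it suffices to bound

$$\mathrm{Regret}=\max_{\|u\|\le R}\sum_{t=1}^T\langle g_t,x_{r(t)}-u\rangle=\sum_{t=1}^T\langle g_t,x_{r(t)}\rangle+R\|g_{1:T}\|_* .$$

Predictions are not projected. Our algorithms know $R$, $L$ and $m$, but not $T$, and they read and update the whole model atomically.

A problem is *diagonal* if $d=n$ and all gradients are diagonal. This is the vector problem of [3], with comparators in $[-R,R]^n$ and gradients in $[-L,L]^n$. All our regret lower bounds use diagonal problems.

Let $g_t^{\rm bck}=\sum_{s=r(t)}^{t-1}g_s$. The signed statistic is

$$V_t=\sum_{s=1}^t\Big(g_sg_s^\top+g_s(g_s^{\rm bck})^\top+g_s^{\rm bck}g_s^\top\Big),\qquad V_0=0 .$$

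On diagonal problems, the leading term of the bound for `AdaptiveRevision` is a constant times $R\,B^{\rm coord}$, where

$$B^{\rm coord}=\sum_{i=1}^n\sqrt{\max_t\,(V_t)_{ii}} .$$

This is the sum of the one-dimensional bounds in [3, Theorem 3], which assume in-order delays and that $R$ also bounds an average distance from the iterates to the comparator. Those bounds use forward sums, whose prefixes differ from ours by at most $m(m+1)L^2$.

**Benchmarks in hindsight** Gradient descent with a fixed rate matrix $\eta\succ0$ plays $x_{t+1}=-R\eta\,g_{1:t}$. Its regret after $t$ updates is at most $\frac R2(\operatorname{tr}\eta^{-1}+\operatorname{tr}\eta V_t)$, by Lemma 1 below. This suggests four ways to improve on $B^{\rm coord}$. All maxima are over $0\le t\le T$.

$$
\begin{aligned}
B^{\rm fix}&=\inf_{\eta\succ0}\max_t\ \tfrac12\big(\operatorname{tr}\eta^{-1}+\operatorname{tr}\eta V_t\big),\\
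B^{+}&=\inf_{\eta\succ0}\max_t\ \tfrac12\big(\operatorname{tr}\eta^{-1}+\operatorname{tr}(\eta^{1/2}V_t\eta^{1/2})_+\big),\\
B^{\rm peak}&=\max_t\ \operatorname{tr}(V_t)_+^{1/2},\\
B^{\rm env}&=\min\big\{\operatorname{tr}H^{1/2}:H\succeq V_t\text{ for }0\le t\le T\big\}.
\end{aligned}
$$

The first is the best such bound that a single choice of rates satisfies at all times. The second gives no credit for negative terms. The third moves the maximum over time outside the sum over coordinates. The fourth, the *envelope*, replaces the coordinate maxima by a matrix upper bound. A subscript "diag" restricts $\eta$ to diagonal matrices, that is, to per-coordinate rates. This restriction can only increase a benchmark.

For $n=1$, all four benchmarks equal $\sqrt{\max_tV_t}$. For $m=0$, all four equal $\operatorname{tr}V_T^{1/2}$. They can differ only when there are both delays and several coordinates.

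**Main results and related work** Say that ratio $c$ is *attainable* for a benchmark $B$ if some algorithm guarantees

$$\mathrm{Regret}\le c\,R\,B+o(T^{1/4})\tag{1}$$

on all gradient sequences. The additive term may depend arbitrarily on $n,m,L,R$. For every $n\ge2$ and $m\ge1$ we prove the following.

| Benchmark | Every attainable ratio is at least | Attained ratio |
|---|---|---|
| $B^{\rm fix}$ | $\infty$ | none |
| $B^{\rm peak}$ | $\frac15\sqrt n$ | $16\sqrt n$ |
| $B^{+}$ | $\frac1{10}\sqrt{n/\ln n}$ | $40\sqrt{n/\ln n}$ |
| $B^{\rm env}$ | | $16$ |

The lower bounds (Theorem 7) hold for randomized, centralized algorithms under a known constant delay, even against per-coordinate rates. They do not cover additive terms of order $T^{1/4}$ or larger. The additive term in [3] is independent of $T$.

The upper bounds (Theorems 3 and 5) hold against all rate matrices and for every delay pattern bounded by $m$. Their additive term is at most $5Rn(m+1)L$, and they assume nothing about the size of the iterates. On diagonal problems $B^{\rm env}\le B^{\rm coord}$, and Appendix A gives a gap of order $\sqrt n$.

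Worst-case regret under delay is well understood [4, 5]. Joulani et al. [6] and Hsieh et al. [7] give adaptive bounds that allow projection, with products of gradient norms in place of signed products. Flaspohler et al. [8] capture cancellation within the sum of the missing gradients. Recent reductions charge for delay through the movement of the iterates [9, 10]. These bounds accumulate nonnegative terms, so they do not address a statistic that can decrease. We know of no earlier lower bound on the competitive ratio for the signed bounds.

Without delay, a bound proportional to $\operatorname{tr}(\sum_tg_tg_t^\top)^{1/2}$ is known for one-sided Shampoo [11, 12]. Gratton and Toint [13] prove stochastic convergence rates for asynchronous variants of Shampoo. Since $V_t\preceq(2m+1)\sum_sg_sg_s^\top$, the envelope is at most $\sqrt{2m+1}$ times the undelayed quantity. It can also stay bounded while that quantity grows as $\sqrt T$.

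We borrow several tools. The signed statistic and the method of tracking $g^{\rm bck}$ come from [3], and our update is dual averaging [14]. Our subspaces are a two-sided version of Cuculescu's projections [15], and the use of matrix upper bounds in place of maxima follows Junge [16]. Counting directions by a determinant is familiar from elliptical-potential arguments. The logarithm in $\sqrt{n/\log n}$ comes from the $L\log L$ behavior of martingale maxima [17].

## 2 Algorithms and Analysis

Throughout, let $\delta=2(m+1)^2L^2$, so that $\|V_t-V_{t-1}\|\le(2m+1)L^2\le\delta$. We begin with a bound for arbitrary non-increasing rate matrices. Proofs not given in this section are in Appendix B.

**Lemma 1.** *Let $\eta_0\succeq\dots\succeq\eta_T\succ0$ and $x_{t+1}=-R\eta_t\,g_{1:t}$. For every delay pattern bounded by $m$,*

$$\frac2R\,\mathrm{Regret}\le\operatorname{tr}\eta_T^{-1}+\sum_{t=1}^T\operatorname{tr}\big(\eta_{t-1}(V_t-V_{t-1})\big)+\delta\operatorname{tr}(\eta_0-\eta_T).$$

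*Proof.* Write $S_t=g_{1:t}$. Let $D_t=\{s\le T:r(s)\le t\}$, so that $\{1,\dots,t\}\subseteq D_t\subseteq\{1,\dots,t+m\}$. Put

$$Y_t=\sum_{s\in D_t}\big(g_sS_{r(s)-1}^\top+S_{r(s)-1}g_s^\top\big).$$

Expand the positive semidefinite matrix $(\sum_{s\in D_t}g_s)(\sum_{s\in D_t}g_s)^\top$ over pairs $a\le s$. The pairs with $a<r(s)$ give exactly $Y_t$, because every such $a$ lies in $D_t$. The remaining pairs with $s\le t$ give $V_t$. The remaining pairs with $s>t$ give a matrix of norm at most $m(2m+1)L^2\le\delta$. Hence

$$-Y_t\preceq V_t+\delta I,\qquad -Y_T=V_T-S_TS_T^\top .$$

Since $\eta_{r(s)-1}=\eta_T+\sum_{t=r(s)}^T(\eta_{t-1}-\eta_t)$,

$$
\begin{aligned}
\frac2R\sum_s\langle g_s,x_{r(s)}\rangle&=-\operatorname{tr}(\eta_TY_T)-\sum_t\operatorname{tr}\big((\eta_{t-1}-\eta_t)Y_t\big)\\
&\le-\operatorname{tr}(S_T^\top\eta_TS_T)+\operatorname{tr}(\eta_TV_T)+\sum_t\operatorname{tr}\big((\eta_{t-1}-\eta_t)V_t\big)+\delta\operatorname{tr}(\eta_0-\eta_T).
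\end{aligned}
$$

Summation by parts turns the two middle terms into the sum in the lemma. Finally, for $\|w\|\le1$, completing the square gives

$$-2\langle S_T,w\rangle-\operatorname{tr}(S_T^\top\eta_TS_T)\le\operatorname{tr}(w^\top\eta_T^{-1}w)\le\operatorname{tr}\eta_T^{-1}.$$

Apply this with $w=u/R$. $\square$

The direct matrix analogue of `AdaptiveRevision` would maintain an increasing $H_t\succeq V_t$ and use $\eta_t=H_t^{-1/2}$. Appendix A shows that for every deterministic rule of this kind, $\operatorname{tr}\eta_T^{-1}$ can be of order at least $\sqrt n\,B^{\rm env}$. We therefore build the rates differently.

**Two-sided deflation** Fix a level $\lambda\ge\delta$ and start with $E_0=\mathbb R^n$. After update $t$, restrict the quadratic form $V_t$ to $E_{t-1}$ and diagonalize it. Let $E_t$ be the span of the eigenvectors whose eigenvalues lie in $[-\lambda,6\lambda]$. The other directions are discarded permanently.

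Let $Q_t$ be the orthogonal projection onto $E_t$. Let $k_t=n-\dim E_t$ count all discarded directions, and let $p_t\le k_t$ count those discarded for an eigenvalue above $6\lambda$. Define

$$Z_t=\sum_{s=1}^t\operatorname{tr}\big(Q_{s-1}(V_s-V_{s-1})\big).$$

**Lemma 2.** *Let $v_{t,i}$ be the eigenvalues of $(V_t)_+$.*

A. *We have $Z_t+\lambda k_t\le8\lambda p_t+\sum_i\min(v_{t,i},6\lambda)$.*

B. *If $H\succeq V_s$ for $0\le s\le t$, and $H$ has eigenvalues $h_i$, then $p_t\le\sum_i\log_2^+(h_i/2\lambda)$.*

Here $\log_2^+z=\log_2\max(1,z)$. Part A says that a direction discarded for a negative eigenvalue pays for itself. Discarding such directions keeps the restricted form bounded below, and this is what makes Part B true.

Both algorithms run deflation at every level $\lambda_j=4^j\delta$, $j\ge0$. We write $Q_{j,t}$, $k_{j,t}$, $p_{j,t}$ and $Z_{j,t}$ for the quantities at level $j$. Part B and Lemma 9 in Appendix C show that, for $H$ as above,

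$$\sum_j\sqrt{\lambda_j}\,p_{j,t}\le3.01\operatorname{tr}H^{1/2},\qquad\sum_j\lambda_j\,p_{j,t}\le\operatorname{tr}H.\tag{2}$$

**Algorithm 1** Common form of `Deflate` and `WindowedDeflate`

```
State: S = 0, V = 0, x = 0, and Q_j = I for all j ≥ 0.

Read:  fetch (x, S); predict with x; compute g; send (g, S_old = S).

Update(g, S_old), atomically:
    g_bck ← S − S_old
    V ← V + g gᵀ + g g_bckᵀ + g_bck gᵀ
    S ← S + g
    deflate each Q_j against V at level λ_j
    compute η from (3) or (4)
    x ← −R η S
```

Since $\|V_t\|\le t\delta$, only $O(\log t)$ of the projections differ from $I$. An update therefore needs $O(\log t)$ eigendecompositions, and the infinite sums below end in geometric multiples of $I$. On diagonal problems all the matrices remain diagonal.

**Algorithm `Deflate`** This algorithm uses

$$\eta_t=\sum_{j\ge0}\lambda_j^{-1/2}\,Q_{j,t}.\tag{3}$$

**Theorem 3.** *If $\|g_t\|\le L$ and the delays are at most $m$, then `Deflate` guarantees*

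$$\mathrm{Regret}\le16R\,B^{\rm env}+3Rn(m+1)L .$$

*Run on gradients flattened into one row, with parameters $\sqrt nR$ and $\sqrt nL$, it guarantees $\mathrm{Regret}\le16\sqrt n\,R\,B^{\rm peak}+3Rn(m+1)L$.*

*Proof.* The rates are positive definite and non-increasing, and $\delta\operatorname{tr}\eta_0=2n\sqrt\delta$. Since $\eta_T\succeq\lambda_j^{-1/2}Q_{j,T}$, at most $k_{j,T}$ eigenvalues of $\eta_T^{-1}$ exceed $\sqrt{\lambda_j}$. Lemma 10 gives

$$\operatorname{tr}\eta_T^{-1}\le n\sqrt\delta+\sum_j\sqrt{\lambda_j}\,k_{j,T}.$$

Let $H$ attain $B^{\rm env}$. By Weyl's inequality, $v_{T,i}\le h_i$. Applying Lemma 1, then Lemma 2(A), and then (2) and Lemma 9,

$$
\begin{aligned}
\frac2R\,\mathrm{Regret}&\le3n\sqrt\delta+\sum_j\lambda_j^{-1/2}\big(Z_{j,T}+\lambda_jk_{j,T}\big)\\
&\le3n\sqrt\delta+8\sum_j\sqrt{\lambda_j}\,p_{j,T}+\sum_i\sum_j\lambda_j^{-1/2}\min(h_i,6\lambda_j)\\
&\le3n\sqrt\delta+(8\cdot3.01+7.35)\operatorname{tr}H^{1/2}.
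\end{aligned}
$$

This proves the first claim. After flattening, comparators have norm at most $\sqrt nR$ and gradients have norm at most $\sqrt nL$. The statistic becomes the scalar $\operatorname{tr}V_t\le(B^{\rm peak})^2$. The first claim, applied with one row, gives the second. $\square$

**Algorithm `WindowedDeflate`** To compete with $B^+$ we use the second inequality in (2), which gives all the levels one shared budget. Averaging about $\log n$ consecutive levels then saves a logarithmic factor. For $n\ge2$, set

$$\ell=\lceil\log_8n\rceil,\qquad\rho=\sqrt{n/\ell},\qquad b_a=\sqrt{n\ell\lambda_a},\qquad J_a=\{a+1,\dots,a+\ell\}.$$

The algorithm tracks the non-decreasing quantity

$$A_t=\max_{0\le s\le t}\ \max\Big\{\operatorname{tr}(V_s)_+^{1/2},\ \Big(\sum_j\lambda_jp_{j,s}\Big)^{1/2}\Big\}.$$

It uses window $a$ until $A_t$ exceeds $b_a$:

$$\eta_t=\sum_{a\ge0}\frac{\mathbf 1[A_t\le b_a]}{\ell\sqrt{\lambda_a}}\sum_{j\in J_a}Q_{j,t}.\tag{4}$$

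The next lemma lets the algorithm avoid computing $B^+$.

**Lemma 4.** *We have $A_T\le B^+$.*

**Theorem 5.** *If $n\ge2$, $\|g_t\|\le L$ and the delays are at most $m$, then `WindowedDeflate` guarantees*

$$\mathrm{Regret}\le40\sqrt{\frac n{\ln n}}\;R\,B^++5Rn(m+1)L .$$

## 3 Lower Bounds

Fix $m\ge1$ and the constant delay $r(t)=\max(1,t-m)$. By scaling, take $R=L=1$. Losses are linear. We allow the prediction for round $t$ to be any function of $t$, $T$, $g_1,\dots,g_{t-m-1}$ and private randomness, provided that its expectation exists. We identify diagonal matrices with vectors.

**Two kinds of blocks** Our sequences consist of blocks of $3m+1$ rounds. The last $m$ gradients of each block are zero, so $V_t$ contains no products between different blocks.

A *noise block* on coordinate $i$ has first gradient $\varepsilon e_i$, where $\varepsilon$ is a random sign. Its other gradients are zero. It adds $\varepsilon e_i$ to the gradient sum and $1$ to $V_{ii}$.

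A *shift block* with matrices $y,z$ has the gradients

$$y,\qquad z-y,\qquad-z$$

at positions $1$, $m+1$ and $2m+1$, and zeros elsewhere. It leaves the gradient sum unchanged. The backward sums at these three positions are $0$, $y$ and $z-y$. The change in $V$ since the start of the block is therefore, in turn,

$$yy^\top,\qquad zz^\top,\qquad yz^\top+zy^\top.\tag{5}$$

A *random shift* with parameters $\alpha,\alpha'\in[-1,1]^n$ uses the diagonal matrices $y=\varepsilon\alpha/2$ and $z=\varepsilon'\alpha'/2$, where $\varepsilon,\varepsilon'$ are independent random signs. Its gradients have norm at most $1$. It changes $V_{ii}$ by $\varepsilon\varepsilon'\alpha_i\alpha_i'/2$, and the intermediate changes lie in $[0,1/4]$.

We draw the signs for noise blocks and for shifts from two independent streams.

**Lemma 6.** *Suppose each block is a noise block, a random shift or all zero, and its type and parameters are determined by the earlier blocks. Then every algorithm has $\mathbb E[\mathrm{Regret}]=\mathbb E\|g_{1:T}\|_*$.*

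*Proof.* The predictions at positions $1$ and $m+1$ see no gradient from the current block. The prediction at position $2m+1$ sees only the first $m$ positions, which do not involve $\varepsilon'$. So each gradient has mean zero given what its prediction sees, and the expected loss is zero. $\square$

Random shifts thus move $V_t$ along a random walk from which no algorithm can profit. We use them to remove the contribution of the noise blocks from the statistic, while the regret caused by those blocks remains.

**Theorem 7.** *Let $n\ge2$ and $m\ge1$, with constant delay $m$. Suppose an algorithm satisfies $\mathbb E[\mathrm{Regret}]\le cRB+f(T)$ for every $T$ and every fixed diagonal sequence with $\|g_t\|\le L$, where $f(T)=o(T^{1/4})$.*

A. *If $B=B^+_{\rm diag}$, then $c\ge\frac1{10}\sqrt{n/\ln n}$.*

B. *If $B=B^{\rm peak}$, then $c\ge\frac15\sqrt n$.*

C. *If $B=B^{\rm fix}_{\rm diag}$, then no finite $c$ is possible.*

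*Proof of A and B.* Fix an integer $K\ge1$. For $i=1,\dots,n$ in turn:

1. Play $K$ noise blocks on coordinate $i$, so that $V_{ii}=K$.
2. Play random shifts with $\alpha=\alpha'=e_i$ until $V_{ii}=0$.

Afterwards play zeros. Cut the sequence off at $T=(3m+1)(nK+64n^2K^2)$.

Each shift moves $V_{ii}$ by $\pm1/2$. The total number of shifts in the uncut process is therefore the time a simple random walk takes to reach $-2nK$. By Lemma 11(B), the process finishes by time $T$ with probability at least $3/4$. This event is independent of the noise signs. On it, each coordinate of $g_{1:T}$ is a sum of $K$ signs. Lemmas 6 and 11(A) give

$$\mathbb E[\mathrm{Regret}]\ge\tfrac34\,n\sqrt{K/3}\ge\tfrac25\,n\sqrt K.\tag{6}$$

We now bound the benchmarks. Let $M_i$ be the largest value of $V_{ii}$ at a block boundary in the uncut process. During step 2 these values form a nonnegative martingale started at $K$, so

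$$\Pr(M_i\ge z)\le K/z.\tag{7}$$

At any time, $V_t$ has at most one nonzero entry. If it is entry $i$, it lies in $[0,M_i+\frac14]$.

Put $W=\sum_i(M_i+\frac14)$ and choose the rates $\eta_i=\sqrt W/(M_i+\frac14)$. Then $\operatorname{tr}\eta^{-1}=\sqrt W$, and $\operatorname{tr}\eta V_t\le\sqrt W$ for all $t$. Since $V_t\succeq0$, this gives $B^+_{\rm diag}\le\sqrt W$. From (7),

$$\mathbb E\min(M_i,nK)\le K(1+\ln n),\qquad\mathbb E\sqrt{(M_i-nK)_+}\le\int_0^\infty\frac{K\,dz}{nK+z^2}=\frac\pi2\sqrt{\frac Kn}.$$

Subadditivity and concavity of the square root now give, for $n\ge2$,

$$\mathbb E\,B^+_{\rm diag}\le\sqrt{nK}\Big(\sqrt{1+\ln n}+\frac\pi2\Big)+\frac{\sqrt n}2\le4\sqrt{nK\ln n}+\frac{\sqrt n}2.\tag{8}$$

Similarly, (7) and a union bound give

$$\mathbb E\,B^{\rm peak}\le\frac12+\int_0^\infty\min\Big(1,\frac{nK}{z^2}\Big)dz=\frac12+2\sqrt{nK}.\tag{9}$$

Average the assumed guarantee over the random sequence. For fixed $n$ and $m$ we have $T=\Theta(K^2)$, so $f(T)=o(\sqrt K)$. Divide by $\sqrt K$ and let $K\to\infty$. Then (6) and (8) prove A, and (6) and (9) prove B. $\square$

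*Proof of C.* We use two coordinates and write $(v,w)=(V_{11},V_{22})$. Fix integers $J,K\ge1$, and set $\theta_1=3/4$ and $W_j=2^{j+2}K$. Stage $j=1,\dots,J$ begins with $v+\theta_jw=0$ and $|w|<W_j$, and proceeds as follows.

1. Play random shifts with $\alpha=(\sqrt{\theta_j},1)$ and $\alpha'=(\sqrt{\theta_j},-1)$ until $|w|=W_j$. Each shift changes $(v,w)$ by $\pm\frac12(\theta_j,-1)$, so it preserves $v+\theta_jw=0$.
2. Set $\theta_{j+1}=\theta_j-K/w$. Now $v+\theta_{j+1}w=-K$.
3. Play $K$ noise blocks on coordinate $1$. Now $v+\theta_{j+1}w=0$.

Since $|\theta_{j+1}-\theta_j|=2^{-j-2}$, every $\theta_j$ lies in $(1/2,1)$, and the shifts are valid. After the last stage play zeros. Cut the sequence off at $T=(3m+1)(JK+64W_J^2)$.

Over all the shifts, $2w$ is a simple random walk stopped at $\pm2W_J$. By Lemma 11(B), the process finishes with probability at least $3/4$, independently of the noise signs. As in (6), $\mathbb E[\mathrm{Regret}]\ge\frac25\sqrt{JK}$.

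Let $\theta=\theta_{J+1}$ in the uncut process, so that $|\theta-\theta_j|\le2^{-j-1}$. At every block boundary in stage $j$,

$$v+\theta w\le(v+\theta_jw)+2^{-j-1}W_j\le K+2K.$$

Intermediate values within a shift add at most $1/2$, so $v+\theta w\le4K$ at all times. Use the rates $(s,s\theta)$ on the two coordinates, and let the rates of the unused coordinates tend to infinity. This shows

$$B^{\rm fix}_{\rm diag}\le\inf_{s>0}\tfrac12\big(3/s+4Ks\big)=\sqrt{12K}.$$

For fixed $J$ we again have $T=\Theta(K^2)$. Letting $K\to\infty$ gives $c\ge\frac25\sqrt{J/12}$, and $J$ is arbitrary. $\square$

## 4 Conclusions and Future Work

Four benchmarks that coincide without delay separate as soon as the delay is one. With atomic updates, the envelope can be matched within a universal constant, which strengthens the bound of [3] and extends it to matrix preconditioning. With additive terms that are $o(T^{1/4})$, the other three have optimal ratios $\Theta(\sqrt{n/\log n})$, $\Theta(\sqrt n)$ and $\infty$.

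Our upper bounds rely on unprojected predictions. We have not determined the corresponding ratios when predictions must stay in the spectral-norm ball. It also remains open whether the $\sqrt{\log n}$ saving of Theorem 5 is possible when coordinates are stored on `Updaters` that do not communicate.

## A Comparing the Envelope with Running Maxima

**Proposition 8.** *Let $d=n\ge2$, $L=1$ and $K>0$, with constant delay $m\ge1$.*

A. *There is a diagonal sequence with $B^{\rm coord}\ge n\sqrt K$ and $B^{\rm env}\le\sqrt{2nK}+n/2$.*

B. *Suppose a deterministic online rule outputs matrices $0\preceq P_0\preceq P_1\preceq\cdots$ with $P_t^2\succeq V_t$. Then there is a sequence with $\operatorname{tr}P_T\ge n\sqrt K/4$ and $B^{\rm env}\le\sqrt{2nK}+n/2$.*

Part B covers increasing upper bounds $H_t\succeq V_t$, because the matrix square root is monotone and we may take $P_t=H_t^{1/2}$.

*Proof.* Take a unit vector $q$ and $\gamma\in[0,1]$. By (5), the shift block with $y=\frac\gamma2qq^\top$ and $z=\pm y$ changes $V$ by $\pm\frac{\gamma^2}2qq^\top$. We can therefore steer from any $V$ to any symmetric $V'$: first decrease to $-CI$ for a large $C$, then increase to $V'$. Each intermediate value is dominated by $V+I/4$ or by $V'+I/4$. If $V$ and $V'$ are diagonal, diagonal gradients suffice.

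Define $M(q)=K\big(qq^\top-2n(I-qq^\top)\big)$. Let $q_1,\dots,q_k$ be orthonormal, with sum $\sigma$. Since $\sigma-q_i$ is orthogonal to $q_i$ and has squared norm at most $n$,

$$(q_i^\top x)^2\le2(\sigma^\top x)^2+2\big((\sigma-q_i)^\top x\big)^2\le2(\sigma^\top x)^2+2n\,x^\top(I-q_iq_i^\top)x .$$

Thus $M(q_i)\preceq2K\sigma\sigma^\top$. A path steered from $0$ through $M(q_1),\dots,M(q_k)$ is dominated by $H=2K\sigma\sigma^\top+I/4$, so it has $B^{\rm env}\le\sqrt{2nK}+n/2$. Taking $q_i=e_i$ for $i=1,\dots,n$ proves A.

For B, we choose up to $\lceil n/2\rceil$ vectors adaptively. Let $P$ be the rule's current output, and stop if $\operatorname{tr}P\ge n\sqrt K/4$. Otherwise, the eigenvectors of $P$ with eigenvalue at most $\sqrt K/2$ span more than $n/2$ dimensions. Fewer than $n/2$ vectors have been chosen, so this span contains a unit vector $q$ orthogonal to all of them.

Steer to $M(q)$. The new output $P'$ satisfies $\|P'q\|^2\ge q^\top M(q)q=K$. Hence

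$$\operatorname{tr}(P'-P)\ge\|(P'-P)q\|\ge\sqrt K/2 .$$

After at most $\lceil n/2\rceil$ such steps, the trace is at least $n\sqrt K/4$. $\square$

## B Complete Analysis and Proofs

### B.1 Proof of Lemma 2

The restriction of $V_{s-1}$ to $E_{s-1}$ has spectrum in $[-\lambda,6\lambda]$. Since $\|V_s-V_{s-1}\|\le\lambda$,

$$\text{the restriction of }V_s\text{ to }E_{s-1}\text{ has spectrum in }[-2\lambda,7\lambda].\tag{10}$$

*Part A.* The difference $\operatorname{tr}(Q_{s-1}V_s)-\operatorname{tr}(Q_sV_s)$ is the sum of the eigenvalues discarded at step $s$. Telescoping and using (10),

$$Z_t\le\operatorname{tr}(Q_tV_t)+7\lambda p_t-\lambda(k_t-p_t).$$

By Cauchy interlacing and the definition of $E_t$, the $i$th eigenvalue of the restriction of $V_t$ to $E_t$ is at most $\min(v_{t,i},6\lambda)$. This bounds $\operatorname{tr}(Q_tV_t)$ and proves A.

*Part B.* Let $p=p_t$. List the unit eigenvectors discarded for an eigenvalue above $6\lambda$ as $q_1,\dots,q_p$, in the order of their removal. They can be chosen orthonormal. Put $\bar H=H+2\lambda I$, which is positive definite because $H\succeq V_0=0$.

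Suppose $q_i$ is discarded at step $s$. By (10), the form $V_s+2\lambda I$ is positive semidefinite on $E_{s-1}$. On that space it has $q_i$ as an eigenvector, with eigenvalue above $8\lambda$. Therefore

$$y^\top\bar Hy\ge y^\top(V_s+2\lambda I)y\ge8\lambda\,(q_i^\top y)^2\qquad\text{for all }y\in E_{s-1}.\tag{11}$$

Let $\Gamma_i=(q_a^\top\bar Hq_b)_{i\le a,b\le p}$, and set $\det\Gamma_{p+1}=1$. The vectors $q_i,\dots,q_p$ all lie in $E_{s-1}$. The Schur complement formula and (11) give

$$\frac{\det\Gamma_i}{\det\Gamma_{i+1}}=\min\big\{y^\top\bar Hy:\ y\in q_i+\operatorname{span}(q_{i+1},\dots,q_p)\big\}\ge8\lambda .$$

Multiply these inequalities and apply interlacing to $\Gamma_1$:

$$(8\lambda)^p\le\det\Gamma_1\le\prod_{i=1}^p(h_i+2\lambda)\le(4\lambda)^p\prod_{i=1}^n\max\Big(1,\frac{h_i}{2\lambda}\Big).$$

Taking logarithms proves B. $\square$

### B.2 Proof of Lemma 4

Fix $\eta\succ0$. Define

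$$H_t=\eta^{-1/2}(\eta^{1/2}V_t\eta^{1/2})_+\,\eta^{-1/2},\qquad\beta=\max_t\operatorname{tr}(\eta H_t).$$

Then $H_t\succeq0$ and $V_t\preceq H_t\preceq\beta\eta^{-1}$. Applying (2) with $H=\beta\eta^{-1}$ gives $\sum_j\lambda_jp_{j,t}\le\beta\operatorname{tr}\eta^{-1}$. By Weyl's inequality and Cauchy–Schwarz,

$$\operatorname{tr}(V_t)_+^{1/2}\le\operatorname{tr}H_t^{1/2}=\langle\eta^{-1/2},\eta^{1/2}H_t^{1/2}\rangle\le\sqrt{\beta\operatorname{tr}\eta^{-1}} .$$

Hence $A_T\le\sqrt{\beta\operatorname{tr}\eta^{-1}}\le\frac12(\operatorname{tr}\eta^{-1}+\beta)$. Take the infimum over $\eta$. $\square$

### B.3 Proof of Theorem 5

The rates (4) are non-increasing. They are positive definite, because all sufficiently large windows are still active and contain only identity projections. We bound the three terms of Lemma 1. The last is at most $\delta\operatorname{tr}\eta_0=2n\sqrt\delta$.

Write $A=A_T$, and let $a^*$ be the least $a\ge0$ with $A\le b_a$. Let $\tau_a$ be the last $t\in\{0,\dots,T\}$ with $A_t\le b_a$. Thus $\tau_a=T$ exactly when $a\ge a^*$.

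*The middle term.* A window $a<a^*$ contributes through update $\tau_a+1$, and $Z_{j,\tau_a+1}\le Z_{j,\tau_a}+n\delta$. Since $\sum_an\delta/\sqrt{\lambda_a}=2n\sqrt\delta$,

$$\sum_t\operatorname{tr}\big(\eta_{t-1}(V_t-V_{t-1})\big)\le2n\sqrt\delta+\sum_{a\ge0}\frac1{\ell\sqrt{\lambda_a}}\sum_{j\in J_a}Z_{j,\tau_a}.\tag{12}$$

*The first term.* For $a\ge a^*$, let $\bar Q_a$ and $\bar k_a$ be the averages of $Q_{j,T}$ and $k_{j,T}$ over $j\in J_a$. The matrix $I-\bar Q_a$ is positive semidefinite with trace $\bar k_a$. So at most $2\bar k_a$ eigenvalues of $\bar Q_a$ are below $1/2$.

Since $\eta_T\succeq\lambda_a^{-1/2}\bar Q_a$, at most $2\bar k_a$ eigenvalues of $\eta_T^{-1}$ exceed $2\sqrt{\lambda_a}$. Apply Lemma 10, and then use $\lambda_j\ge4\lambda_a$ for $j\in J_a$:

$$\operatorname{tr}\eta_T^{-1}\le2n\sqrt{\lambda_{a^*}}+\sum_{a\ge a^*}4\sqrt{\lambda_a}\,\bar k_a\le2n\sqrt{\lambda_{a^*}}+\sum_{a\ge a^*}\frac1{\ell\sqrt{\lambda_a}}\sum_{j\in J_a}\lambda_jk_{j,T}.\tag{13}$$

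We have $n\sqrt{\lambda_a}=\rho b_a$, and $b_{a^*}<2A$ unless $a^*=0$. Hence $2n\sqrt{\lambda_{a^*}}\le4\rho A+2n\sqrt\delta$. Lemma 1, (12) and (13) now give

$$\frac2R\,\mathrm{Regret}\le6n\sqrt\delta+4\rho A+\sum_{a\ge0}C_a,\qquad C_a=\frac1{\ell\sqrt{\lambda_a}}\sum_{j\in J_a}\big(Z_{j,\tau_a}+\lambda_jk_{j,\tau_a}\big).\tag{14}$$

*The cost of one window.* Put $\beta_a=\min(A,b_a)$, so that $A_{\tau_a}\le\beta_a$. By the definition of $A_t$,

$$\sum_j\lambda_jp_{j,\tau_a}\le\beta_a^2,\qquad\sum_i\sqrt{v_{\tau_a,i}}\le\beta_a .$$

Using both $\min(v,6\lambda)\le v$ and $\min(v,6\lambda)\le\sqrt{6\lambda v}$,

$$\sum_{j\in J_a}\sum_i\min(v_{\tau_a,i},6\lambda_j)\le\min\big(\ell\beta_a^2,\ 5\cdot2^\ell\sqrt{\lambda_a}\,\beta_a\big)\le\big(5\cdot2^\ell\,\ell\sqrt{\lambda_a}\,\beta_a^3\big)^{1/2}.$$

We have $1/(\ell\sqrt{\lambda_a})=\rho/b_a$. Also $\ell4^\ell\le8^\ell/2\le4n$, so $2^\ell\le2\rho$. Lemma 2(A) therefore gives

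$$C_a\le\rho\left(\frac{8\beta_a^2}{b_a}+\sqrt{10}\,\frac{\beta_a^{3/2}}{b_a^{1/2}}\right).$$

*Summing over windows.* For $a<a^*$ we have $\beta_a=b_a$, and these values sum to at most $2A$. For $a\ge a^*$ we have $\beta_a=A$ and $b_a\ge2^{a-a^*}A$. Thus

$$\sum_aC_a\le\rho A\left(8(2+2)+\sqrt{10}\Big(2+\frac1{1-2^{-1/2}}\Big)\right)\le50\rho A .$$

Substituting into (14) gives $\mathrm{Regret}\le27R\rho A+3Rn\sqrt\delta$. The theorem follows from Lemma 4 and the inequalities $27\rho\le40\sqrt{n/\ln n}$ and $3\sqrt\delta\le5(m+1)L$. $\square$

## C Technical Lemmas

**Lemma 9.** *For $h\ge0$ and $\lambda_j=4^j\delta$,*

$$\sum_j\sqrt{\lambda_j}\log_2^+\frac h{2\lambda_j}\le3.01\sqrt h,\qquad\sum_j\lambda_j\log_2^+\frac h{2\lambda_j}\le h,\qquad\sum_j\frac{\min(h,6\lambda_j)}{\sqrt{\lambda_j}}\le7.35\sqrt h .$$

*Proof.* Assume $h>0$, and enlarge the sums to all $j\in\mathbb Z$. We use the inequality $z\log_2(1/z)\le1/(e\ln2)$. Let $y\in(1/2,1]$ be the largest value of $\sqrt{2\lambda_j/h}$ that is at most $1$. The first sum is

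$$\sqrt{\frac h2}\sum_{k\ge0}y2^{-k}\cdot2\Big(k+\log_2\frac1y\Big)=4\sqrt{\frac h2}\;y\log_2\frac2y\le\frac8{e\ln2}\sqrt{\frac h2}\le3.01\sqrt h .$$

The second is

$$\frac h2\sum_{k\ge0}y^24^{-k}\Big(2k+\log_2\frac1{y^2}\Big)=\frac h2\,y^2\Big(\frac89+\frac43\log_2\frac1{y^2}\Big)\le h .$$

For the third, let $y\in(1/2,1]$ instead be the largest value of $\sqrt{6\lambda_j/h}$ that is at most $1$. The sum equals $\sqrt{6h}\,(2y+1/y)$, which is at most $3\sqrt{6h}\le7.35\sqrt h$. $\square$

**Lemma 10.** *Let $X\succeq0$ be $n\times n$, and let $\sigma_{a+1}=2\sigma_a>0$ for $a\ge a_0$. If at most $N_a$ eigenvalues of $X$ exceed $\sigma_a$, then $\operatorname{tr}X\le n\sigma_{a_0}+\sum_{a\ge a_0}\sigma_aN_a$.*

*Proof.* The trace is the integral over $z>0$ of the number of eigenvalues above $z$. Split this integral at the points $\sigma_a$. $\square$

**Lemma 11.** *Let $X_N$ be a simple random walk started at $0$.*

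A. *For $N\ge1$, $\mathbb E|X_N|\ge\sqrt{N/3}$.*

B. *For an integer $h\ge1$, the walk reaches $-h$ within $16h^2$ steps with probability at least $3/4$.*

*Proof.* Hölder's inequality gives $\mathbb E|X_N|\ge(\mathbb EX_N^2)^{3/2}/(\mathbb EX_N^4)^{1/2}$, and $\mathbb EX_N^4\le3N^2$. This proves A.

By the reflection principle, the walk avoids $-h$ for $N$ steps with probability $\Pr(-h<X_N\le h)$. This interval contains $h$ integers of the right parity, and each has probability at most $1/\sqrt N$. Taking $N=16h^2$ proves B. $\square$
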